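# A Sharp Threshold for Generalizing Negation in Smooth CNNs at the Weight-Decay Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Li and Lu (2023) argued from infinite-width kernels that convolutional networks (CNNs) handle negation poorly, while matrix-vector (MV) models handle it well. We ask how much of its lexicon a model must see negated before it negates the rest correctly. In our synthetic task, all $N$ adjectives are labeled in isolation, and a fraction $\alpha$ of them also occur after *not*.

We study their CNN with a smooth activation, all layers trained, and width $5\le d=o(N)$. Under an explicit condition on the activation's slopes and the label imbalance, we compute the large-$N$ held-out scores of every global minimizer of the logistic loss with weight decay. With balanced negated examples, held-out accuracy jumps from 0 to 1 at an explicit critical fraction. For tanh, this fraction is $1/2$ at kernel size 2 and $1/3$ at every larger kernel size. For ReLU with balanced labels, we prove that a positive fraction is necessary, but do not determine a threshold. For an MV model of fixed width and a large lexicon, one negated example suffices.

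## 1 Introduction

A reader who knows that *dreadful* is negative can interpret *not dreadful* without having met the phrase. Sun et al. (2023) use such phrases to compare basic text classifiers. Their Neural Tangent Kernel (NTK) analysis suggests that a CNN mostly adds up token polarities, whereas an MV model records bigrams. In their experiments, the CNN negates positive adjectives but fails on negative ones.

Recording a bigram, however, says nothing about adjectives that never followed *not*. This raises a question: **what share of the lexicon must be seen negated before negation is applied to the remaining words?**

With a monotone activation, the infinite-width CNN fails at every share (Section 3). But the experiments of Sun et al. have width 64 and vocabularies of over 16,000 words. We therefore let the lexicon outgrow the width, and study global minimizers of the regularized loss on a synthetic negation task. Our contributions are:

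- We obtain the limiting held-out scores of smooth CNNs in closed form, under a condition on slopes and imbalance. The condition holds for all monotone smooth activations when the negated examples are balanced. With balanced examples, every held-out negation is wrong below a critical fraction, and every one is right above it.
- We show that imbalanced examples can create a phase in which only positive adjectives are negated correctly.
- We prove that a ReLU CNN with balanced labels needs $\Omega(N)$ negated examples, while a fixed-width MV model needs one.

## 2 Related Work

**Negation and composition.** Socher et al. (2012) modeled negation by matrix-vector products. Jacovi et al. (2018) found trained CNN filters that are suppressed when *not* occupies one slot. Our optimal networks use a mechanism of this kind. Lippl and Stachenfeld (2025) proved that compositionally structured kernel models act additively on unseen pairs, and our infinite-width observation is an instance of that phenomenon. Wang et al. (2024) observed that rule learning in Transformers depends on a ratio between two kinds of training data. Varma et al. (2023) explained critical dataset sizes by comparing the norms of memorizing and generalizing solutions.

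**Norm-based inductive bias.** Weight decay on a matrix factorization induces the nuclear norm (Srebro et al., 2004), and linear input layers bias nonlinear networks towards low rank (Parkinson et al., 2023). Viewing a network as a linear map with context-dependent gates is also established (Saxe et al., 2022).

The closest result is that of Huang et al. (2025). They train a factorized linear attention model on a fact for every subject and an implication for some subjects. Solving a nuclear-norm problem, they obtain a held-out margin of at least $\min\{1,\sqrt{\alpha/(1-\alpha)}\}$, so any positive share suffices. Our network is nonlinear and must choose its own gates. We solve that choice jointly with the completion problem and obtain, in the balanced case, the margin $\min\{1,\sigma_*\sqrt{\alpha/(1-\alpha)}-r_*\}$. The square root has the same origin as theirs. To our knowledge, the reduction from the nonlinear network, the offset $r_*>0$ and the resulting threshold are new.

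## 3 Analysis

**Task.** There are $N$ adjectives $e$ with labels $y_e\in\{\pm1\}$, and one further token, *not*. The training set contains $(e,y_e)$ for every adjective, and $(\text{not }e,-y_e)$ for $e$ in a set $S$. Adjectives in $S$ are *seen* and the others are *held out*. The set $S$ contains $n_+$ positive and $n_-$ negative adjectives.

**Model Description.** We use the CNN of Sun et al., with width $d$, kernel size $K\ge2$, stride 1, zero padding of length $K-1$ and sum pooling. Its activation satisfies $\phi(0)=0$. Let $z_e$ and $u$ be the embeddings of $e$ and *not*. We absorb the model's two factors $d^{-1/2}$ into the readout $v\in\mathbb R^d$ and the filters $W_k\in\mathbb R^{d\times d}$. The label scores are then

$$s(e)=\sum_{k=1}^K v^\top\phi(W_kz_e),$$

$$s(\text{not }e)=v^\top\phi(W_Ku)+v^\top\phi(W_1z_e)+\sum_{k=2}^K v^\top\phi(W_{k-1}u+W_kz_e).$$

For a fixed $\kappa>0$, the objective is

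$$J=\sum_{(x,y)}\log\bigl(1+\exp(-y\,s(x))\bigr)+\kappa\|\theta\|^2 ,\tag{1}$$

where $\theta$ collects the original parameters. Thus $\|\theta\|^2=d|v|^2+d\|W\|^2+\|Z\|^2+|u|^2$. Here $W$ stacks the $W_k$, $Z$ has columns $z_e$, and unmarked matrix norms are Frobenius norms. A *minimizer* always means a global minimizer of $J$. One exists by coercivity.

**Infinite-Width.** Consider first the NTK dynamics (Jacot et al., 2018) used by Sun et al., started from zero scores:

$$\dot s(x')=\frac1m\sum_{(x,y)}g(-ys(x))\,y\,\Theta_\infty(x',x).$$

Here $g$ is the sigmoid and $m$ is the number of instances. Take a held-out positive $e$ and a held-out negative $e'$. Exchanging them preserves the kernel and every other training instance, so

$$\dot s(\text{not }e)-\dot s(\text{not }e')=\frac{\Delta}{m}\bigl[g(-s(e))+g(s(e'))\bigr],$$

where $\Delta=\Theta_\infty(\text{not }e,e)-\Theta_\infty(\text{not }e,e')$.

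Two windows with the same token in $n$ slots contribute $\mathbb E[\phi(G)\phi(G')]+Cn\,\mathbb E[\phi'(G)\phi'(G')]$ to the kernel. Here $C>0$, and $G,G'$ are Gaussian with covariance proportional to $n$. For nondecreasing, nonconstant $\phi$, this is larger at $n=1$ than at $n=0$. Hence $\Delta>0$, and the two negations are ranked the wrong way at all positive times.

**Large-Lexicon.** For the CNN, we now fix $K$, $\phi$ and $\kappa$, and let $N\to\infty$ with $5\le d=o(N)$. Scores will have the scale

$$\gamma=\tfrac23\log(N/d).$$

Weight decay makes each of the many adjective embeddings small, so a smooth network becomes nearly linear in them. It stays nonlinear in the single embedding of *not*, which can set the slope of each filter at negligible cost.

## 4 Negation in Fundamental Models

Proofs not given here are in Appendix A.

**Notation.** Call $\phi$ *smooth* if $\phi(0)=0$, $\tau:=\phi'(0)>0$, and $\phi'$ is bounded, Lipschitz and nonconstant. Put

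$$\lambda_0=\inf\phi'/\tau,\qquad \lambda_1=\sup\phi'/\tau,\qquad r_j=\frac{1+(K-1)\lambda_j}{K}\quad(j=0,1),$$

$$D=\frac{(1-\lambda_0)(\lambda_1-1)}K,\qquad Q=(1+\lambda_0)(1+\lambda_1)+D.$$

When $r_0>0$, let $r_*$ be the point of $[r_0,r_1]$ closest to $2Q/(2+\lambda_0+\lambda_1)-1$, and let

$$\sigma_*=\sqrt{(r_*-\lambda_0)(\lambda_1-r_*)-D}.$$

### 4.1 CNN with Smooth Activations

The negator multiplies the slope of filter $i$ in slot $k$ by a *gate*:

$$T_{i1}=1,\qquad T_{ik}=\phi'\bigl((W_{k-1}u)_i\bigr)/\tau\quad(k\ge2).$$

Let $r$ and $\sigma$ be the mean and standard deviation of $T_{ik}$ when $(i,k)$ has probability $v_i^2/(K|v|^2)$. Write $h=(1+r)/\sigma$.

**Lemma 4.1.** *Suppose $r_0>0$. The pair $(r,\sigma)$ lies in the compact set*

$$\Gamma=\{r_0\le r\le r_1,\ \sigma\ge0,\ \sigma^2\le(r-\lambda_0)(\lambda_1-r)-D\}.$$

*On $\Gamma\cap\{\sigma>0\}$, the function $h$ has the unique minimizer $(r_*,\sigma_*)$. These are the mean and standard deviation of a law with mass $1/K$ at $1$ and the remaining mass on $\{\lambda_0,\lambda_1\}$.*

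Now let $n_\pm/N\to\alpha_\pm>0$, with $\alpha=\alpha_++\alpha_-<1$. Define

$$\bar y=\frac{\alpha_+-\alpha_-}{\alpha},\qquad \eta=\alpha(1-\bar y^2),\qquad \rho=\sqrt{\frac{\eta}{1-\eta}} .$$

Regard the classes held out ($0$), seen positive ($+$) and seen negative ($-$) as a probability space with masses $1-\alpha,\alpha_+,\alpha_-$. For functions $a,f$ on this space, let $\|(a,f)\|_*$ be the nuclear norm of the $3\times2$ matrix with rows $\sqrt{\text{mass}_j}\,(a_j,f_j)$. Let $\chi=(0,1-\bar y,1+\bar y)$.

In the next lemma, $a$ stands for an adjective's margin in isolation, $b$ for how much of its polarity remains after *not*, and $c$ for the score of *not*.

**Lemma 4.2.** *Let $r>|\bar y|$, $\sigma\ge0$ and $b=ra+\sigma f$. Suppose that*

$$a\ge1,\qquad b_++c\le-1,\qquad b_--c\le-1.\tag{2}$$

*Then $\sigma>0$, and with $q=\min\{h,\rho\}$,*

$$\|(a,f)\|_*\ge\Phi(h):=\frac{1+qh}{\sqrt{1+q^2}}.$$

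*Equality holds exactly when $a\equiv1$, $b=-1+t(1-\chi)$ and $c=-t\bar y$, where $t=\max\{0,1+r-\sigma\rho\}$.*

The function $\Phi$ is continuous and strictly increasing. The same gates are therefore optimal for every $\alpha$, which is what makes a closed form possible.

**Theorem 4.3.** *Let $\phi$ be smooth and $5\le d=o(N)$. Suppose $n_\pm/N\to\alpha_\pm>0$, $\alpha<1$ and $|\bar y|<r_0$. Put*

$$t_*=\max\{0,\ 1+r_*-\sigma_*\rho\}.$$

*Along any sequence of minimizers, all training margins are at least $(1-o(1))\gamma$, and $s(\mathrm{not})/\gamma\to-t_*\bar y$. Uniformly over held-out $e$,*

$$\frac{s(e)}\gamma=y_e+o(1),\qquad \frac{s(\mathrm{not}\ e)}\gamma=-y_e+t_*(y_e-\bar y)+o(1).\tag{3}$$

Setting $\bar y=0$ gives the threshold.

**Corollary 4.4.** *If also $\alpha_+=\alpha_-$, the margin of every held-out negation, divided by $\gamma$, tends to*

$$\min\Bigl\{1,\ \sigma_*\sqrt{\tfrac{\alpha}{1-\alpha}}-r_*\Bigr\}.$$

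*For large $N$, all held-out negations are wrong if $\alpha<\alpha_c$ and all are right if $\alpha>\alpha_c$, where*

$$\alpha_c=\frac{r_*^2}{r_*^2+\sigma_*^2}.$$

The threshold depends on neither the width nor the strength of weight decay. For tanh, $(\lambda_0,\lambda_1)=(0,1)$ and $\sigma_*^2=r_*(1-r_*)$, so

$$\alpha_c=r_*=\max\{1/3,\ 1/K\}.$$

Shifted softplus, SiLU and GeLU have $(\lambda_0,\lambda_1)=(1-\delta,1+\delta)$, with $\delta=1$, $\delta\approx1.200$ and $\delta\approx1.258$ respectively. When $r_0>0$, this gives $r_*=1-\frac{K-1}{2K}\delta^2$, $\sigma_*^2=1-r_*^2$ and $\alpha_c=r_*^2$.

| Activation | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|
| tanh | 1/2 | 1/3 | 1/3 |
| softplus $-\log2$ | 9/16 | 4/9 | 25/64 |
| SiLU | 0.410 | 0.271 | 0.212 |
| GeLU | 0.365 | 0.223 | 0.165 |

*Table 1: The critical fraction $\alpha_c$ for balanced negated examples. Decimals are rounded.*

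### 4.2 CNN with ReLU

ReLU has its kink at the point where we linearize, so Theorem 4.3 does not apply. A direct argument still gives a linear lower bound.

**Theorem 4.5.** *Let $\phi$ be ReLU and $5\le d=o(N)$. Suppose half of the adjectives are positive, $n_+=n_-$, and $|S|\le N/(60K)$. For large $N$, every minimizer satisfies*

$$s(\mathrm{not}\ e)>s(\mathrm{not}\ e')$$

*for all held-out positive $e$ and negative $e'$. In particular, at least half of the held-out negations are wrong.*

### 4.3 MV

The MV model of Sun et al. scores a bigram by

$$s(\text{not }e)=d^{-3/2}v^\top\mathrm{diag}(Wu)z_e.$$

It has no term for a lone word, so we apply its readout to the word vector: $s(e)=d^{-1/2}v^\top z_e$. We use objective (1) with $\theta=(v,W,Z,u)$.

**Proposition 4.6.** *Fix $d$ and $\kappa$. For large $N$ and any nonempty $S$, every minimizer classifies all held-out negations correctly.*

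This parallels the sample efficiency that Huang et al. (2025) found in their factorized model.

### 4.4 MLP, SA and L-RNN

The other three models of Sun et al. are a token-wise perceptron, a self-attention layer and a linear RNN. In each of them,

$$s(\text{not }e)=\omega_eC+\omega'_es(e),$$

with $\omega_e,\omega'_e>0$ and $C$ independent of $e$. For self-attention the weights are column sums of the attention matrix. For the other two they equal 1.

Being right on *good* and *not good* forces $C<0$. Being right on *bad* and *not bad* forces $C>0$. These models therefore cannot fit the training set once $S$ contains both labels.

## 5 Discussion

**Origin of the threshold.** The cheapest way to classify a lone adjective is to let all $K$ slots vote for its label. The negator rescales these votes, and a share $r_*$ of the polarity survives. The factorization into filters and embeddings pulls held-out words towards the code used for seen words, with strength $\sigma_*\rho$. The threshold is where the two effects cancel.

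**Correct data can destroy the rule.** Take tanh, $K=3$, and a large balanced set of $n$ negated examples. With $2n$ adjectives, every held-out negation is right. After adding $2n$ further correctly labeled adjectives, every held-out negation is wrong. The training set is fitted in both cases.

**Asymmetric negation.** By (3), a held-out negation is right when $t_*(1-y_e\bar y)<1$ and wrong when $t_*(1-y_e\bar y)>1$. Sun et al. count 2086 occurrences of *not* in negative instances and 813 in positive ones. This ratio corresponds to $\bar y\approx0.44$.

At that imbalance, a tanh CNN with $K=2$ negates positive adjectives correctly for every $\alpha\in(0,1)$. It negates negative adjectives correctly only above $\alpha\approx0.89$. Below $\alpha\approx0.06$, *not* makes them still more negative. Sun et al. report the same qualitative pattern, although for a ReLU CNN trained on natural text.

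## 6 Conclusions

On our task, a CNN can represent negation as a rule. For the smooth CNNs covered by Corollary 4.4, the regularized optimum applies that rule only after a definite share of the lexicon has been seen negated. The advantage of the MV model is one of sample size: a single example, against a number proportional to the lexicon.

## Limitations

Our theorems concern global minimizers, and we do not show that gradient descent reaches them. The results are asymptotic, and we report no experiments. The constants are specific to zero padding, sum pooling and the absence of biases. The MV result uses our convention for lone words. The condition $|\bar y|<r_0$ excludes strong imbalance, as well as GeLU with $K\ge5$. For ReLU we prove only that a positive fraction is necessary.

## A Minimizers of Models with a Large Lexicon

### A.1 Optimal Gates

*Proof of Lemma 4.1.* The gates lie in $[\lambda_0,\lambda_1]$, and slot 1 has probability $1/K$ and gate 1. Hence $r\in[r_0,r_1]$. As in the variance bound of Bhatia and Davis (2000),

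$$(r-\lambda_0)(\lambda_1-r)-\sigma^2=\mathbb E[(T-\lambda_0)(\lambda_1-T)]\ge D.$$

For each $r\in[r_0,r_1]$, equality is attained by a law of the stated form. Some of these laws have positive variance, since $\lambda_0<\lambda_1$.

With $\omega=1/(1+r)$, the bound becomes

$$h^{-2}\le-1+(2+\lambda_0+\lambda_1)\omega-Q\omega^2.$$

The condition $r_0>0$ gives $\lambda_0>-1$, so $Q>0$. The right side is thus strictly concave in $\omega$, and its unique maximizer on the allowed interval is $1/(1+r_*)$. ∎

### A.2 The Completion Problem

*Proof of Lemma 4.2.* We have $\alpha_+\chi_+=\alpha_-\chi_-=\eta/2$, so $\mathbb E\chi=\mathbb E\chi^2=\eta$. Adding the last two constraints in (2) gives

$$\mathbb E[\chi b]\le-\eta.\tag{4}$$

If $\sigma=0$, then $b=ra>0$, which contradicts (4).

**Lower bound.** Put $\mu=\sqrt{1+q^2}$, $\nu=q/(\eta\mu)$ and $\zeta=q(1-\chi/\eta)$. Define

$$(\psi_1,\psi_2)=(\mu-\nu q\chi,\ -\nu\chi)=\frac{(1,-q)}\mu+\zeta\,\frac{(q,1)}\mu .$$

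The vectors $(1,-q)/\mu$ and $(q,1)/\mu$ are orthonormal. Also $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=q^2/\rho^2\le1$. So $(\psi_1,\psi_2)$ has operator norm 1. By duality and $f=(b-ra)/\sigma$,

$$\|(a,f)\|_*\ge\mathbb E[a\psi_1+f\psi_2]=\mathbb E[aw]-\frac\nu\sigma\mathbb E[\chi b],$$

where $w=\mu-\nu(q-r/\sigma)\chi$.

The inequality $q\le h$ gives $q-r/\sigma\le q/(1+r)$. Moreover, $\chi\le1+|\bar y|<1+r$, and $q\le\rho$ gives $q^2\le\eta\mu^2$. Therefore

$$\nu(q-r/\sigma)\chi<\nu q\le\mu,$$

so $w>0$. Using $a\ge1$ and (4),

$$\|(a,f)\|_*\ge\mathbb Ew+\frac{\nu\eta}\sigma=\mu+\frac{q(h-q)}\mu=\Phi(h).$$

**Equality.** Equality forces $a\equiv1$ and equality in (4). The latter gives $c=-1-b_+$.

Let $F=f+h=(b+1)/\sigma$ and $\omega=\mathbb EF$. Then $\mathbb E[\chi F]=0$, so $\mathrm{Cov}(\chi,F)=-\eta\omega$. Since $\mathrm{Var}\,\chi=\eta(1-\eta)$, Cauchy–Schwarz gives $\mathrm{sd}(F)\ge\rho|\omega|$. Equality holds exactly when $F$ is a multiple of $1-\chi$.

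A two-column matrix with Gram matrix $H$ has squared nuclear norm $\mathrm{tr}H+2\sqrt{\det H}$. Hence

$$\|(1,f)\|_*^2=(1+\mathrm{sd}(F))^2+(h-\omega)^2\ge(1+\rho|\omega|)^2+(h-\omega)^2 .$$

The last expression is strictly convex in $\omega$. Its minimum is $\Phi(h)^2$, attained at $\omega=(1-\eta)\max\{0,h-\rho\}$. So equality holds exactly for $F=\max\{0,h-\rho\}(1-\chi)$. This is the stated solution, and it satisfies (2). ∎

### A.3 Estimates for the CNN

Put $M=N/d$, $\Lambda=(M\gamma^2)^{1/3}$ and $C_0=3\kappa(K\tau^2)^{-1/3}$, taking $\tau=1$ for ReLU. Implied constants are independent of $N$, $d$ and $e$. The AM–GM inequality gives

$$J\ge C_0\,d\Lambda\,P^{2/3},\qquad P:=\frac{\tau\sqrt K\,|v|\,\|W\|\,\|Z\|}{\gamma\sqrt N}.\tag{5}$$

If all training margins are at least $\gamma-o(1)$, the total loss is

$$O(NM^{-2/3})=O(dM^{1/3})=o(d\Lambda).\tag{6}$$

Call two adjectives *alike* if they have the same label and are both seen or both held out.

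**Lemma A.1.** *At a minimizer, copying an embedding to an alike adjective gives another minimizer. If $J=O(d\Lambda)$ and $e$ has $\Omega(N)$ alike adjectives, then*

$$|v|^2,\ \|W\|^2=O(\Lambda),\qquad |z_e|^2=O(\Lambda/M),\tag{7}$$

*and the training margins involving $e$ are at least $(1-o(1))\gamma$. These bounds also hold for a held-out $e$ whose label is shared by $\Omega(N)$ seen adjectives.*

*Proof.* The bounds on $v$ and $W$ follow from the penalty. Given $(v,W,u)$, the objective separates over adjectives. Each $z_e$ minimizes its own cost, namely $\kappa|z_e|^2$ plus its one or two losses.

Alike adjectives have the same cost function, and hence the same optimal cost. This proves the copying claim. With $\Omega(N)$ alike adjectives, the common cost is $O(J/N)=O(\Lambda/M)$. A held-out adjective has a smaller cost function than a seen one with the same label, so it inherits the bound.

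This bounds $|z_e|^2$ and each loss. The margins are then at least $\log(M/\Lambda)-O(1)=(1-o(1))\gamma$. ∎

For smooth $\phi$, let $w_{ik}$ be row $i$ of $W_k$, and put

$$A=\tau\sum_{i,k}v_iw_{ik},\qquad B=\tau\sum_{i,k}v_iT_{ik}w_{ik}.$$

Under (7), Taylor's theorem gives

$$s(e)=A\cdot z_e+o(1),\qquad s(\text{not }e)=s(\text{not})+B\cdot z_e+o(1),\tag{8}$$

$$\nabla_{z_e}s(e)=A+o(\Lambda).\tag{9}$$

Indeed, since $\phi'$ is Lipschitz, the errors in (8) are $O(|v|\|W\|^2|z_e|^2)=O(M^{-1/6}\gamma^{5/3})$. The error in (9) is $O(|v|\|W\|^2|z_e|)=O(\Lambda^2/\sqrt M)$.

### A.4 Smooth CNN

*Proof of Theorem 4.3.* Write $h_*=(1+r_*)/\sigma_*$, and let $\xi_1,\xi_2,\dots$ be the standard basis.

**Step 1: a near-optimal network.** Let $1-\pi$ and $\pi$ be the relative weights of $\lambda_0$ and $\lambda_1$ in the law of Lemma 4.1. Fix $\beta_0,\beta_1$ with $\phi'(\beta_j)/\tau$ close to $\lambda_j$, and fix $\beta_2$ with $\phi(\beta_2)\ne0$. Unspecified parameters below are zero.

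Set $u=\xi_3$, and let the third column of every $W_k$ begin with $(\beta_0,\beta_0,\beta_1,\beta_1,\beta_2)$. Set

$$(v_1,v_2,v_3,v_4)=\frac R{\sqrt2}\bigl(\sqrt{1-\pi},-\sqrt{1-\pi},\sqrt\pi,-\sqrt\pi\bigr).$$

The gate statistics $(r,\sigma)$ of these four filters do not depend on $R$. They can be made arbitrarily close to $(r_*,\sigma_*)$, and $r\ge r_0>|\bar y|$. For $i\le4$, define

$$p_{ik}=\frac{v_i}{\sqrt KR},\qquad p^\perp_{ik}=\frac{p_{ik}(T_{ik}-r)}\sigma.$$

These are orthonormal vectors in $\mathbb R^{Kd}$.

Let $(a,f,c)$ attain equality in Lemma 4.2 for this $(r,\sigma)$. The singular value decomposition gives a $2\times2$ matrix $U$ and vectors $\hat z_j\in\mathbb R^2$ with

$$U\hat z_j=(a_j,f_j)^\top,\qquad \|U\|=1,\qquad \mathbb E|\hat z|^2=\Phi(h)^2.$$

Let the first two columns of $W$ be $R\,(p,p^\perp)U$. For $e$ in class $j$, let the first two coordinates of $z_e$ be $y_e\gamma\hat z_j/(\tau\sqrt KR^2)$. Finally, choose

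$$v_5=\frac{c\gamma}{K\phi(\beta_2)},\qquad R^2=\Lambda\Bigl(\frac{\Phi(h)^2}{K\tau^2}\Bigr)^{1/3}.$$

The first four filters cancel in pairs in $s(\text{not})$, so $s(\text{not})=c\gamma$. Also $y_eA\cdot z_e=\gamma a_j$ and $y_eB\cdot z_e=\gamma b_j$. The bounds (7) hold, so by (2) and (8) all training margins are at least $\gamma-o(1)$.

Each of $d|v|^2$, $d\|W\|^2$ and $\|Z\|^2$ equals $(1+o(1))dR^2$. With (6), this gives

$$J=(1+o(1))\,C_0\,d\Lambda\,\Phi(h)^{2/3}.$$

Since $h$ is arbitrarily close to $h_*$, (5) shows that minimizers satisfy

$$J=O(d\Lambda),\qquad \limsup P\le\Phi(h_*).\tag{10}$$

**Step 2: class averages.** Take any sequence of minimizers. Lemma A.1 applies to every adjective, which proves the claim on training margins. In particular, $v\ne0$.

Let $p_{ik}=v_i/(\sqrt K|v|)$. By the definition of $r$ and $\sigma$, we can write $(p_{ik}T_{ik})_{ik}=rp+\sigma p^\perp$, with $p^\perp$ a unit vector orthogonal to $p$. Define

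$$(a_e,f_e)=\frac{\tau\sqrt K|v|}{\gamma}\,y_e\,\bigl(p\cdot Wz_e,\ p^\perp\cdot Wz_e\bigr),$$

$$b_e=ra_e+\sigma f_e,\qquad c=s(\text{not})/\gamma.$$

Then $\gamma a_e=y_eA\cdot z_e$ and $\gamma b_e=y_eB\cdot z_e$. By (8), we have $a_e\ge1-o(1)$ for all $e$, and $b_e+y_ec\le-1+o(1)$ for $e\in S$.

Since $\|WZ\|_*\le\|W\|\|Z\|$, the matrix with rows $(a_e,f_e)/\sqrt N$ has nuclear norm at most $P$. Averaging its rows within the three classes is an orthogonal projection, so it does not increase this norm. The class averages are therefore bounded. The constraints for the two seen classes then bound $c$ from both sides.

Consider any subsequential limit of the averages, of $c$ and of $(r,\sigma)\in\Gamma$. It satisfies (2) with $r\ge r_0>|\bar y|$. Lemma 4.2 and (10) give

$$\Phi(h)\le\|(a,f)\|_*\le\Phi(h_*).$$

By Lemma 4.1, $(r,\sigma)=(r_*,\sigma_*)$, and equality holds in Lemma 4.2. The limit is thus unique. Hence $c\to-t_*\bar y$, and the held-out average of $b_e$ tends to $t_*-1$.

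**Step 3: individual adjectives.** Let $e$ be held out, and put $m_e=y_es(e)$. By (7), $|A|,|B|=O(\Lambda)$. By (7) and (8),

$$|A|\ge\frac{m_e-o(1)}{|z_e|}=\Omega\bigl(\gamma\sqrt{M/\Lambda}\bigr)=\Omega(\Lambda).$$

Stationarity in $z_e$, together with (9), gives

$$y_ez_e=\frac{g(-m_e)}{2\kappa}\bigl(A+o(\Lambda)\bigr).\tag{11}$$

Taking the inner product with $A$ shows that $m_e(1+\exp m_e)=O(\Lambda^2)$. Hence $m_e\le2\log\Lambda+O(1)=(1+o(1))\gamma$, and so $a_e=1+o(1)$.

Taking the inner product of (11) with $B$ now gives $b_e=A\cdot B/|A|^2+o(1)$, uniformly in $e$. Each held-out $b_e$ is therefore within $o(1)$ of the held-out average. Substituting $b_e\to t_*-1$ and $c\to-t_*\bar y$ into (8) proves (3). ∎

### A.5 ReLU CNN

*Proof of Theorem 4.5.* Here write $\alpha=|S|/N$.

**Upper bound.** Use three filters, with $u=\xi_3$ and

$$v_1=-v_2=\frac R{\sqrt2},\qquad v_3=\frac{2\gamma}K,$$

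$$w_{1k}=\frac{R\,\xi_1}{\sqrt{2K}}-\xi_3,\qquad w_{2k}=\frac{R\,\xi_2}{\sqrt{2K}},\qquad w_{3k}=\xi_3 .$$

Take $R^2=\Lambda(4(1+56\alpha)/K)^{1/3}$, and set $z_e=2\gamma(\hat z_1\xi_1+\hat z_2\xi_2)/(\sqrt KR^2)$ with bounded $\hat z\ge0$. For large $N$, *not* switches off filter 1 in slots $k\ge2$. Thus

$$s(e)=\gamma(\hat z_1-\hat z_2),\qquad s(\text{not }e)=\gamma(2+\hat z_1/K-\hat z_2).$$

Choose $\hat z=(0,1)$ for negative adjectives, $(1,0)$ for held-out positive ones and $(8,7)$ for seen positive ones. All training margins are at least $\gamma$. The average of $|\hat z|^2$ is $1+56\alpha$, so $\|Z\|^2=dR^2$. By (5) and (6), every minimizer has $J=O(d\Lambda)$ and

$$P^2\le4(1+56\alpha)+o(1).\tag{12}$$

**Lower bound.** Suppose a minimizer has $s(\text{not }e)\le s(\text{not }e')$ for a held-out positive $e$ and a held-out negative $e'$. By Lemma A.1, $s(e)$ and $-s(e')$ are at least $\gamma'=(1-o(1))\gamma$. Copy $z_e$ and $z_{e'}$ to all alike adjectives. The result is a minimizer with

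$$\|Z\|^2\ge(1-\alpha)N|z_e||z_{e'}|.$$

Let $L_\pm=|v^\pm|\,\|W^\pm\|$, where the superscript restricts to filters with $\pm v_i>0$. By Cauchy–Schwarz, $|v|^2\|W\|^2\ge(L_++L_-)^2\ge4L_+L_-$. Put

$$X=\sqrt KL_+|z_e|/\gamma',\qquad X'=\sqrt KL_-|z_{e'}|/\gamma'.$$

Since ReLU is nonnegative, the margin bounds and Cauchy–Schwarz give $X,X'\ge1$.

Subadditivity of ReLU, used twice, gives for all real $x,x',\beta$

$$\phi(x)-\phi(x')-\bigl[\phi(x+\beta)-\phi(x'+\beta)\bigr]\le\phi(x)-\phi(x')+\phi(x'-x)\le|x|.$$

Apply this in each slot $k\ge2$ with $\beta=(W_{k-1}u)_i$. Take $(x,x')=(w_{ik}\cdot z_e,\,w_{ik}\cdot z_{e'})$ if $v_i>0$, and the reverse if $v_i<0$. Slot 1 cancels exactly, so

$$2\gamma'\le s(e)-s(e')-\bigl[s(\text{not }e)-s(\text{not }e')\bigr]\le\gamma'\sqrt{1-1/K}\,(X+X').$$

Hence $XX'\ge X+X'-1\ge1+1/K$. It follows that

$$P^2\ge4(1-\alpha)(1+1/K)-o(1).$$

For $\alpha\le1/(60K)$, we have $(1-\alpha)(1+1/K)-(1+56\alpha)\ge1/(24K)$. This contradicts (12) and proves the ranking.

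Finally, if one held-out positive adjective is negated correctly, the ranking makes every held-out negative adjective wrong. So one of the two classes is entirely wrong. ∎

### A.6 MV Model

*Proof of Proposition 4.6.* Given a minimizer, form its aligned copy

$$v=|v|\xi_1,\quad z_e=y_e|z_e|\xi_1,\quad u=-|u|\xi_1,\quad W=\|W\|\xi_1\xi_1^\top.$$

The penalty is unchanged. The margins become $d^{-1/2}|v||z_e|$ and $L|z_e|$, where $L=d^{-3/2}|v|\|W\||u|$. By Cauchy–Schwarz, these are upper bounds for the original margins. So the copy is also a minimizer, and the original training margins attain the bounds.

Suppose $L=0$. Then all negated scores vanish. Minimality gives $W=0$ and $u=0$, and $(v,Z)$ minimizes the objective on lone adjectives. That minimum is $o(N)$, as the aligned choice $|v|=N^{1/3}$, $|z_e|=N^{-1/4}$ shows. All adjectives have the same optimal cost in that problem, so $|v||z_e|\to\infty$ uniformly.

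Now set $\|W\|=|u|=\varepsilon$ in the aligned copy. This changes $J$ by

$$\varepsilon^2\Bigl(2\kappa-\tfrac12d^{-3/2}|v|\sum_{e\in S}|z_e|\Bigr)+O(\varepsilon^4).$$

For large $N$ and sufficiently small $\varepsilon$, the change is negative. This contradiction shows that $L>0$.

No $z_e$ vanishes, because moving it from zero in the aligned copy lowers the loss to first order. Equality in Cauchy–Schwarz then gives $y_ez_e=|z_e|v/|v|$ for every $e$ in the original minimizer. Hence $-y_es(\text{not }e)/|z_e|$ is the same for all adjectives. On $S$ it equals $L>0$, so every held-out negation is right. ∎
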